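\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\def\bib{\vskip6pt\par\noindent\hangindent=0.5 true cm\hangafter=1}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\head}[1]{\par\vspace{0.3cm}\noindent{\bf #1}}
\newcommand{\pf}[1]{\par\vspace{0.2cm}\noindent{\em #1}:}

\begin{document}

\begin{center}
{\LARGE Limits to the parsimony of draw-by-draw projections}\\[4mm]
{\LARGE in Bayesian variable selection}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Nott and Leng proposed projecting each posterior draw onto its own sparse model, in place of projecting all draws onto one subset of the covariates. We determine how much parsimony any method of this kind can gain in the Gaussian linear model with known variance. The design is arbitrary, and the number $p$ of covariates may exceed the sample size. Suppose that a method retains $k$ covariates per draw on average. If the coefficients have independent log-concave priors, such as normal or double exponential priors, then one fixed subset of size $O_\epsilon(k\log(ep/k))$ has at most $1+\epsilon$ times the method's expected Kullback-Leibler loss. This order is best possible. For a general log-concave prior, size $O_\epsilon(k^2\log(ep/k))$ suffices. An example with a correlated normal prior, in which $p$ grows faster than any power of $k$, shows that the quadratic bound is sharp up to a power of $\log k$. For a flat prior and a design of full column rank, the lasso projection with fixed penalties saves at most a factor of two in mean model size.
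\end{abstract}

\noindent{\it Keywords}: Bayesian variable selection, column subset selection, Kullback-Leibler projection, log-concave prior, nonlinear approximation.

\section{Introduction}

Projection methods select variables by approximating the posterior distribution in a full model. Following Goutis and Robert (1998), Dupuis and Robert (2003) look for one small subset of covariates onto which the full model can be projected with little loss of explanatory power. Nott and Leng (2009) use projections of lasso type instead, so that the retained covariates change from one posterior draw to the next. They compare projections by plotting explanatory loss against posterior expected model size. In this paper we ask how far such a curve could be lowered by any projection whatever, including an exhaustive search for the best subset at every draw.

We answer this for the Gaussian linear model with known variance, with no assumption on the design or the data. Given a method which keeps $k$ of the $p$ covariates on average, we bound the size of a single subset whose loss is at most $1+\epsilon$ times as large. For fixed $\epsilon$ the answer depends on the prior as follows.
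\begin{center}
\begin{tabular}{lll}
\hline\hline
Prior & Sufficient order & Sharpness\\ \hline
independent log-concave & $k\log(ep/k)$ & up to a constant\\
general log-concave & $k^2\log(ep/k)$ & up to a power of $\log k$, for suitable $p$\\
unrestricted & $p$ & attained by spike and slab priors\\ \hline
\end{tabular}
\end{center}
Given the error variance and the hyperparameters, the first row covers the flat, normal and Bayesian lasso priors (Park and Casella, 2008), which are the three priors used by Nott and Leng. The main work lies in the upper bound of the first row and in the example for the second.

Piironen, Paasiniemi and Vehtari (2020) point out that draw-by-draw lasso projections do not deliver a single subset. Hahn and Carvalho (2015) and Woody, Carvalho and Murray (2021) summarize the posterior using one subset. Our bounds give the worst-case price of insisting on this. The closest quantitative results that we know concern linear and nonlinear approximation of random vectors in an orthonormal basis (Cohen and d'Ales, 1997). In particular, Litvak and Tikhomirov (2018) show that for a centred Gaussian vector the error from keeping $2k$ suitable fixed coordinates is within a constant factor of the error from keeping the $k$ largest. We are not aware of an earlier comparison valid for all designs. Our examples show that the orthonormal case gives the wrong order in general.

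There is also a connection with column subset selection. A matrix can be approximated using few of its own columns without any conditioning assumption (Boutsidis {\it et al.}, 2014; Cohen {\it et al.}, 2016, 2017). When the target is a different matrix, as it is here, guarantees such as those of Altschuler {\it et al.} (2016) involve a smallest singular value. We show that a posterior covariance arising from independent log-concave priors can always be approximated using few columns of the design.

Section 2 sets up the comparison and Section 3 states the two upper bounds. Section 4 treats the lasso projection, Section 5 gives the examples, and Section 6 lists what remains open. The longer proofs are in the Appendix.

\section{Fixed and draw-dependent projections}

\subsection{Projection onto one subset}

Let $y\sim N(X\beta,\sigma^2I)$, where $X$ is $n\times p$ and $\sigma^2$ is known. After rescaling, $\sigma^2=1$. The prior may be improper, but the posterior is assumed to be proper. Expectations refer to the posterior unless stated otherwise.

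Put $\mu=X\beta$. For $T\subseteq\{1,\dots,p\}$ let $P_T$ be the orthogonal projection onto the span of the columns indexed by $T$. The Kullback-Leibler projection onto this submodel has mean $P_T\mu$, and twice its expected divergence from the full model is
$$L(T)=E\|\mu-P_T\mu\|^2 .$$
The relative loss of explanatory power of Dupuis and Robert (2003) is $L(T)/L(\emptyset)$.

\subsection{Projections that vary with the draw}

A {\it rule} is any measurable, possibly randomized, way of assigning a vector $\beta'$ to a draw $\beta$. It may depend on the data. Write $S$ for the support of $\beta'$. The rule has mean size $E|S|$, loss
$$L'=E\|X\beta-X\beta'\|^2\ \geq\ E\|\mu-P_S\mu\|^2,$$
and relative loss $L'/L(\emptyset)$. The lasso, adaptive lasso, elastic net and non-negative garotte projections of Nott and Leng (2009) are all rules, in either constrained or penalized form and with or without heredity constraints. So is best subset selection applied to each draw.

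\section{Bounds on the gain in parsimony}

Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line.

\head{Theorem 1.} Suppose that the prior density is a product of log-concave functions of the individual coefficients. Let $X$ and $y$ be arbitrary, and consider a rule with loss $L'$ and mean size at most $k$, where $1\leq k\leq p$. For every $\epsilon\in(0,1]$ there is a subset $T$ with
$$|T|\leq C\epsilon^{-4}\,k\log(ep/k),\qquad L(T)\leq(1+\epsilon)L' .$$

\head{Theorem 2.} Suppose only that the distribution of $\mu$ is log-concave, as it is for any log-concave prior. For every rule as in Theorem 1 and every $\epsilon\in(0,1]$ there is a subset $T$ with
$$|T|\leq C\epsilon^{-5}\,k^2\log(ep/k),\qquad L(T)\leq(1+\epsilon)L' .$$

\vspace{0.2cm}
Both theorems bound the loss of every rule from below by the loss curve of Dupuis and Robert, evaluated at a larger size and divided by $1+\epsilon$. There is no additive error, and the sizes do not depend on $n$, the scale of the prior or the accuracy $L'/L(\emptyset)$.

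The proofs start from the fact that $S$ has entropy at most $h=k\log(ep/k)$. A rule can therefore track posterior variation in only about $h$ directions, and the problem is to capture those directions with actual covariates. In general this costs up to order $k$ covariates per direction. Under an independent prior we show that a bounded number per direction is enough. To do so we compare the posterior with an exponential tilt of the prior, which is still a product distribution.

\section{The lasso projection}

Under a flat prior, shrinkage prevents the lasso from obtaining even the logarithmic saving.

\head{Theorem 3.} Let $X$ have rank $p$ and let the prior be flat. Let $\beta'$ minimize $\frac12\|X\beta-Xb\|^2+\sum_j\gamma_j|b_j|$ over $b$, where the $\gamma_j>0$ do not depend on the draw, and put $k=E|S|$. There is a random subset $T$, independent of the draw, with $E|T|\leq2k$ and $EL(T)\leq L'$. The constant 2 cannot be reduced.

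\pf{Proof} Write $\mu=\bar\mu+z$, with $z$ standard normal on the column space of $X$. The degrees of freedom identity of Zou, Hastie and Tibshirani (2007) says that $E(z^TX\beta')=k$. Hence
$$L'=E\|\bar\mu-X\beta'\|^2+p-2k,\qquad L(T)=\|\bar\mu-P_T\bar\mu\|^2+p-|T| .$$
If $2k\geq p$, take the full model. Otherwise let $T$ be the support obtained from an independent draw, replaced by the full model with the probability that makes $E|T|=2k$. The display gives $EL(T)\leq L'$.

For sharpness take $X=I$, $y=0$ and $\gamma_j=\gamma$. With $Z$ standard normal, $k=p\Pr(|Z|>\gamma)$ and $L'=p-pE(Z^2-\gamma^2)_+$. Thus $EL(T)\leq L'$ forces $E|T|/k\geq E(Z^2-\gamma^2\mid |Z|>\gamma)$, which tends to 2 as $\gamma\to\infty$. \hfill$\Box$

\vspace{0.2cm}
In the last example, refitting each draw on its selected covariates changes the ratio to $E(Z^2\mid|Z|>\gamma)\sim2\log(p/k)$. So a logarithmic improvement on the lasso projection is sometimes available.

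\section{Examples}

In the first two examples a rule retains nearly all of the explanatory power, while much larger fixed subsets retain almost none.

\subsection{An independent normal prior}

\head{Theorem 4.} For $0<\alpha<1/2$ there are $c_\alpha,C_\alpha>0$ with the following property. For all integers $k\geq1$ and $p\geq C_\alpha k$ there are a design, data and an independent normal prior such that
\begin{itemize}
\item[(i)] some rule with $|S|\leq k$ has relative loss at most $\alpha$;
\item[(ii)] every subset of size at most $c_\alpha k\log(ep/k)$ has relative loss at least $1-\alpha$.
\end{itemize}

\pf{Proof} Let $d=\lfloor\log(p/k)/\log(3/\sqrt\alpha)\rfloor$. The unit sphere in $\R^d$ has a $\sqrt\alpha$-net with at most $p/k$ points, and this net spans $\R^d$. Let $X$ be block diagonal with $k$ blocks, each having the net as its columns, and repeat columns until there are $p$. Choosing the best column in each block gives $\|\mu-P_S\mu\|^2\leq\alpha\|\mu\|^2$ for every $\mu$.

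Take $y=0$ and the prior $N(0,vI)$. As $v\to\infty$ the posterior of $\mu$ tends to $N(0,I_{kd})$, and the relative loss of $T$ has a limit of at least $1-|T|/(kd)$. For large $v$, (ii) therefore holds for all $|T|\leq\alpha kd/2$. \hfill$\Box$

\subsection{A correlated normal prior}

\head{Theorem 5.} Fix $0<\alpha<1/2$ and an integer $m\geq2$. For infinitely many $k$ there are data, a nonsingular normal prior and a design with $\log p\leq C_m k^{1/(m-1)}(\log k)^{2m-3}$ such that
\begin{itemize}
\item[(i)] some rule with $|S|\leq k$ has relative loss at most $\alpha$;
\item[(ii)] every subset of size at most $c_{\alpha,m}\,k^2\log p\,/(\log k)^{3m-3}$ has relative loss at least $1-\alpha$.
\end{itemize}

With $m=2$ this matches Theorem 2 up to a factor $(\log k)^3$. Taking $m$ large shows that the exponent 2 cannot be lowered at the expense of any fixed power of $\log p$. In particular, Theorem 1 is false without independence.

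We construct a matrix $H$ which has a great many $k$-sparse null vectors, although a set of columns needs order $k$ members for each independent null vector that it supports. Encoding local consistency by linear equations on indicators of labels is a device from hardness of approximation (Arora {\it et al.}, 1997; Dinur {\it et al.}, 2003). We combine it with a tensor power of the expander of Guruswami, Umans and Vadhan (2009), and with a unique neighbour argument of the kind used by Sipser and Spielman (1996).

Let $q=2^w$ be large, $s=3mw$ and $a=\lfloor q/(8s^2)\rfloor$. Let $U$ be the polynomials of degree less than $a$ over $\F_q$, let $f_0$ be irreducible of degree $a$, and put $Y=\F_q^s$. For $x\in\F_q$ define $\Gamma_x:U\to Y$ by
$$\Gamma_x(f)=\left((f^{2^i}\bmod f_0)(x)\right)_{i=0}^{s-1}.$$
These maps are linear over $\F_2$, and all tensor products below are over $\F_2$. Theorem 3.3 of Guruswami {\it et al.} (2009), with their power parameter equal to 2, gives
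\begin{equation}
\sum_{x\in\F_q}|\Gamma_x(W)|\geq(q-as)|W|\qquad\mbox{for all }W\subseteq U\mbox{ with }|W|\leq2^s. \label{guv}
\end{equation}

The grid $\F_q^m$ has $k=mq^{m-1}$ lines parallel to the axes. A {\it label} for a line in direction $i$ is an element of $Y\otimes\cdots\otimes U\otimes\cdots\otimes Y$, with $U$ in position $i$. Its {\it value} at a point $(x_1,\dots,x_m)$ of the line is the element of $Y^{\otimes m}$ obtained by applying $\Gamma_{x_i}$ in that position. There is one covariate for each pair consisting of a line and a label, so that $p=k\,2^{aw(sw)^{m-1}}$.

For $b\in\R^p$, the {\it marginal} of a line at one of its points is the function on $Y^{\otimes m}$ which sums the entries of $b$ over the labels of that line having a given value there. Let $Hb=0$ be the real linear system saying that, at every point, the $m$ lines through it have the same marginal. Write $\mK_T$ for the space of solutions supported on $T$.

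\head{Lemma 1.} If $|T|\leq2^s$, then $\dim\mK_T\leq2^m|T|/k$.

\vspace{0.2cm}
On the other hand, each $F\in U^{\otimes m}$ labels every line, by applying $\Gamma_{x_j}$ in each position $j$ for which the coordinate $x_j$ is fixed on the line. The indicator $b_F$ of these labels has exactly $k$ nonzero entries and satisfies $Hb_F=0$. There are enough such vectors to quantize a normal vector whose dimension is of order $(aw)^m$. The Appendix proves Lemma 1 and deduces Theorem 5.

\subsection{A spike and slab prior}

Log-concavity cannot be dropped. Take $X=I$, $y=0$ and independent, identical spike and slab priors for which each coefficient is nonzero with posterior probability $k/p$. The rule $\beta'=\beta$ has mean size $k$ and zero loss, whereas $T$ has relative loss $1-|T|/p$.

\section{Conclusion}

In the Gaussian linear model with known variance and independent log-concave priors, letting the subset vary with the draw saves at most a logarithmic factor in size, once a fixed proportional increase in loss is tolerated. With a correlated normal prior the saving can be much larger.

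Several questions remain. Theorems 1 and 2 assert the existence of a subset and do not give an efficient way to find it. We have not optimized the powers of $\epsilon$. We do not know whether the exponent 2 is necessary when $p$ is polynomial in $k$. Finally, the proofs use a quadratic loss, and do not cover an unknown variance or other generalized linear models.

\section*{Appendix}

\subsection*{Results used in the proofs}

A random vector $g$ is {\it $\rho$-subgaussian} if $E\exp(v^Tg)\leq\exp(\rho\|v\|^2/2)$ for all $v$. We use the following known results.

\begin{itemize}
\item[(F1)] Linear images of log-concave distributions, and marginals of log-concave functions, are log-concave. A real log-concave variable satisfies $(Eu^4)^{1/4}\leq CE|u|$, and its density is at most $C$ if its variance is one. If a density is $\exp(-t\|x\|^2/2)$ times a log-concave function, the centred vector is $t^{-1}$-subgaussian. See Brazitikos {\it et al.} (2014) and Saumard and Wellner (2014).

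\item[(F2)] If $\xi\in\R^d$ is log-concave with mean zero and identity covariance, and $Z$ is an independent standard normal vector, then $E\|E(\xi\mid t\xi+\sqrt tZ)\|^2\leq Cdt$ for all $t>0$. This is the integrated form of Guan's (2024) bound $E\,{\rm tr}A_t^2\leq Cd$ for the conditional covariance $A_t$, since $(d/dt)E\,{\rm tr}A_t=-E\,{\rm tr}A_t^2$. See also Klartag and Lehec (2025).

\item[(F3)] If a vector has independent coordinates with densities at most $M$, its orthogonal projection onto any $r$-dimensional subspace has density at most $(CM)^r$ (Rudelson and Vershynin, 2015).

\item[(F4)] If $\nu$ is a product of log-concave laws of variance one, any law $\pi$ has a coupling $\xi\sim\pi$, $\zeta\sim\nu$ with $E\sum_j\min\{|\xi_j-\zeta_j|,(\xi_j-\zeta_j)^2\}\leq C\,{\rm KL}(\pi\|\nu)$. Talagrand (1996) proves this for double exponential factors. Each factor of $\nu$ is an increasing $C$-Lipschitz image of such a factor, by the one-dimensional isoperimetric bound of Bobkov (1999).

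\item[(F5)] Vectors with $\sum_jv_jv_j^T\preceq I$ and $\|v_j\|^2\leq\delta$ can be split into two classes, each satisfying $\sum v_jv_j^T\preceq(2^{-1/2}+\delta^{1/2})^2I$ (Marcus, Spielman and Srivastava, 2015).

\item[(F6)] If $\|B\|\leq1$ and $\|B\|_F^2\leq D$, where $D\geq1$, there is a nonnegative diagonal matrix $W$ with at most $CD$ nonzero entries and $\|BWB^T-BB^T\|\leq1/2$ (Cohen, Nelson and Woodruff, 2016).

\item[(F7)] Let $E\eta\eta^T=I_r$ and $E(v^T\eta)^4\leq M\|v\|^4$ for all $v$. If $N\geq CMr$, then $N$ independent copies satisfy $\sum_i\eta_i\eta_i^T\succeq(N/2)I$ with probability at least $3/4$ (Oliveira, 2016).
\end{itemize}

\subsection*{What a rule can explain}

Put $h=k\log(ep/k)$ and fix any $L>L'$. Since there are finitely many subsets, it is enough to prove Theorems 1 and 2 with $(1+C\epsilon)L$ in place of $(1+\epsilon)L'$. Subadditivity and concavity of entropy show that $S$ has entropy at most $h$.

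Call a family of orthogonal projections $Q_s$, indexed by subsets $s$, {\it admissible} if ${\rm rank}\,Q_s\leq|s|+1$. For an admissible family and a $\rho$-subgaussian vector $g$, with any dependence between $g$ and $S$,
\begin{equation}
E\|Q_Sg\|^2\leq8\rho h. \label{select}
\end{equation}
This is a selection bound of the type studied by Russo and Zou (2020). To check it, let $Z$ be an independent standard normal vector. Then
$$E\exp\{\|Q_sg\|^2/(4\rho)\}=E\exp\{Z^TQ_sg/\sqrt{2\rho}\}\leq E\exp(\|Q_sZ\|^2/4)\leq e^{(|s|+1)/2}.$$
Writing $\omega(s)=\Pr(S=s)$, we get $E[\omega(S)\exp\{\|Q_Sg\|^2/(4\rho)-(|S|+1)/2\}]\leq1$. Jensen's inequality and $k+1\leq2h$ give (\ref{select}).

The next lemma extends this to log-concave vectors. Bizeul (2025) makes a related use of Guan's bound for small ball probabilities.

\head{Lemma 2.} Let $z$ be centred and log-concave, with covariance of norm at most $\lambda$ and trace at most $V$. For every admissible family, $E\|Q_Sz\|^2\leq C\sqrt{h\lambda V}$.

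\pf{Proof} For $i\geq0$ let $z_i$ be the component of $z$ along the eigenvectors with eigenvalues in $(4^{-i-1}\lambda,4^{-i}\lambda]$. Write $z_i=B_i\xi_i$, where $\xi_i\in\R^{d_i}$ has identity covariance and $\|B_i\|^2\leq4^{-i}\lambda$. For $t>0$ put $a_i=B_iE(\xi_i\mid t\xi_i+\sqrt tZ_i)$, with independent standard normal $Z_i$.

The $a_i$ lie in orthogonal subspaces, so (F2) gives $E\|\sum a_i\|^2\leq Ct\sum4^{-i}\lambda d_i\leq CtV$. By (F1), applied conditionally, $z_i-a_i$ is $(4^{-i}\lambda/t)$-subgaussian. By H\"older's inequality the sum of these vectors is $(4\lambda/t)$-subgaussian. Hence (\ref{select}) gives $E\|Q_Sz\|^2\leq C(tV+h\lambda/t)$. Now optimize over $t$. \hfill$\Box$

\head{Lemma 3.} Let $B$ be a fixed matrix with $\|B\|\leq1$, and write $B\mu=u+z$ with $u=EB\mu$. Let $\Pi_s$ project onto the span of the columns of $BX$ indexed by $s$, and let $Q_s$ project onto the span of these columns and $u$. Then
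$$\left(E\|u-\Pi_Su\|^2+E\|z\|^2\right)^{1/2}\leq\sqrt L+3\left(E\|Q_Sz\|^2\right)^{1/2}.$$

\pf{Proof} Denote the left side by $\sqrt G$ and put $\Xi=E\|Q_Sz\|^2$. Because $B$ is a contraction,
$$L\geq E\|(I-\Pi_S)(u+z)\|^2=G+2E\{(u-\Pi_Su)^TQ_Sz\}-E\|\Pi_Sz\|^2\geq G-2\sqrt{G\Xi}-\Xi.$$
Thus $(\sqrt G-\sqrt\Xi)^2\leq L+2\Xi$, and the result follows. \hfill$\Box$

\vspace{0.2cm}
Let $\lambda_1\geq\lambda_2\geq\cdots$ be the eigenvalues of ${\rm Cov}(\mu)$. All eigenvalue sequences are continued by zeros.

\head{Lemma 4.} If $\mu$ is log-concave, there is a positive integer $r_0\leq Ch$ with $\sum_{l>r_0}\lambda_l\leq4L$.

\pf{Proof} Given $r$, let $B$ shrink the first $r$ principal components of $\mu$ to variance $\lambda_r$ and leave the others unchanged. The covariance of $B\mu$ has norm $\lambda_r$ and trace $V=r\lambda_r+\sum_{l>r}\lambda_l$. Lemmas 2 and 3 give $V\leq2L+C\sqrt{h\lambda_rV}$, and so $V\leq4L+C_1h\lambda_r$ for an absolute constant $C_1$. Take $r=r_0=\lceil C_1h\rceil$. \hfill$\Box$

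\subsection*{Independent priors}

For Theorem 1 we may assume that each prior factor is strongly log-concave. Indeed, multiplying the prior by $\exp(-t\|\beta\|^2)$ multiplies the posterior density by at most $1+o(1)$ as $t\to0$. For small $t$ the same rule then has loss below $L$ and mean size at most $\min(2k,p)$, and each of the finitely many numbers $L(T)$ converges to its original value.

Define $N(\tau)=1+\sum_l\min(1,\lambda_l/\tau)$.

\head{Lemma 5.} Suppose that the prior is a product of strongly log-concave densities. For each $\tau\in(0,1]$ there is a subset $T$ with $|T|\leq CN(\tau)$ such that, for every $r$, the $r$ largest eigenvalues of ${\rm Cov}\{(I-P_T)\mu\}$ have sum at most $C\tau\{r+N(1)\}$.

\pf{Proof} {\it Step 1: comparison with a product law.} We use a saddlepoint tilt, as in the maximum entropy method of Barvinok and Hartigan (2010). Let $x_j$ be the $j$th column of $X$ and let $\psi_j$ be the prior cumulant generating function of $\beta_j$, which is finite everywhere. Let $v$ minimize the strongly convex function
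$$\sum_j\psi_j(x_j^Tv)+\|v\|^2/2-y^Tv.$$
Tilt the prior of $\beta_j$ by $\exp(\beta_jx_j^Tv)$, and denote the resulting mean and standard deviation by $\beta_j^*$ and $s_j$. Stationarity gives $y=X\beta^*+v$, so that
$$-\|y-X\beta\|^2/2={\rm const}+v^TX\beta-\|X(\beta-\beta^*)\|^2/2.$$
Put $\xi_j=(\beta_j-\beta_j^*)/s_j$ and $A=X\,{\rm diag}(s_j)$. Then $\mu=X\beta^*+A\xi$, and the posterior $\pi$ of $\xi$ satisfies
$$d\pi/d\nu\propto\exp(-\|A\xi\|^2/2),$$
where $\nu$ is a product of log-concave laws with mean zero and variance one.

Let $\kappa_1\geq\kappa_2\geq\cdots$ be the eigenvalues of $K=AA^T$. Put $D(\tau)=1+\sum_l\min(1,\kappa_l/\tau)$ and $d=D(1)$. Let $\Lambda$ be the diagonal matrix of the $b$ eigenvalues that are at least one, and let the $p\times b$ matrix $V$ hold the corresponding right singular vectors of $A$. Then
$$\|A\xi\|^2=\|\Lambda^{1/2}V^T\xi\|^2+\|A_0\xi\|^2,\qquad b+\|A_0\|_F^2\leq d,$$
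where $A_0=A(I-VV^T)$. Let $\varphi$ be the $N(0,\Lambda^{-1})$ density, with $\varphi=1$ if $b=0$. We claim that
\begin{equation}
d\pi/d\nu\leq e^{Cd}\varphi(V^T\xi). \label{dom}
\end{equation}
The function $G(u)=E_\nu\{\varphi(u-V^T\xi)\exp(-\|A_0\xi\|^2/2)\}$ is log-concave by (F1), and $d\pi/d\nu\leq\varphi(V^T\xi)/G(0)$. Let $u=V^T\xi+\Lambda^{-1/2}Z$, with $\xi\sim\nu$ and $Z$ an independent standard normal vector, and let $f$ be the density of $u$. Then $G(u)=f(u)E\{\exp(-\|A_0\xi\|^2/2)\mid u\}$. Since $Eu=0$ and ${\rm Cov}(u)\preceq2I$, two applications of Jensen's inequality and the maximum entropy property of the normal law give
$$\log G(0)\geq E\log G(u)\geq E\log f(u)-\tfrac12\|A_0\|_F^2\geq-\tfrac b2\log(4\pi e)-\tfrac12\|A_0\|_F^2.$$
This proves (\ref{dom}).

\vspace{0.2cm}
{\it Step 2: $D(\tau)\leq CN(\tau)$ for $\tau\leq1$.} Write $D=D(\tau)\geq d$. We may assume $D\geq8$. Put $r=\lceil D/4\rceil$. An $r$-dimensional vector with density at most $e^{Cr}$ has entropy at least $-Cr$, and hence has variance at least $c$ in some direction.

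Consider any $r$-dimensional subspace orthogonal to the columns of $V$. By (F3), the projection of $\xi$ onto it and $V^T\xi$ have joint density at most $C^{r+b}$ under $\nu$. Multiplying by (\ref{dom}) and integrating out $V^T\xi$ shows that the projection has density at most $e^{Cr}$ under $\pi$. So the compression of ${\rm Cov}_\pi(\xi)$ to the orthogonal complement of the columns of $V$ has fewer than $r$ eigenvalues below $c$.

Similarly, (F3) and (\ref{dom}) bound the $\pi$-density of $\Lambda^{1/2}V^T\xi$ by $e^{Cd}$ times the standard normal density. Its covariance thus also has fewer than $r$ eigenvalues below $c$.

Apply the minimax characterization of eigenvalues within the span of the left singular vectors of $A$ numbered $1,\dots,b$, and within the span of those numbered $b+1,\dots,b+r+l$. This gives
$$\lambda_l\geq c\quad(l\leq b-r),\qquad\lambda_l\geq c\,\kappa_{b+r+l}\quad(l\geq1).$$
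Adding the two resulting bounds for $N(\tau)$ yields $2N(\tau)\geq c(D-1-2r)\geq cD/8$.

\vspace{0.2cm}
{\it Step 3: a coupling outside few coordinates.} At most $50b$ rows of $V$ have squared norm above $1/50$. By (F5) the other indices split into sets $R_1,R_2$ with $V_{R_i}^TV_{R_i}\preceq\frac34I$, where subscripts select rows. The rows outside $R_i$ therefore satisfy $V_{R_i^c}^TV_{R_i^c}\succeq\frac14I$. By (F3), the conditional density of $V^T\xi$ given $\xi_{R_i}$ is at most $C^b$ under $\nu$. Integrating (\ref{dom}) shows that the marginals on $R_i$ satisfy $d\pi_{R_i}/d\nu_{R_i}\leq e^{Cd}$.

Apply (F4) to each of the two marginals. On one probability space we obtain $\xi\sim\pi$ and $\zeta_{R_i}\sim\nu_{R_i}$, $i=1,2$, such that the differences $\Delta_j=\xi_j-\zeta_j$ satisfy
$$\sum_{j\in R_1\cup R_2}e_j\leq Cd,\qquad e_j=E\min(|\Delta_j|,\Delta_j^2).$$
Let $J$ consist of the indices outside $R_1\cup R_2$ and those with $e_j>1$. Then $|J|\leq Cd$. For $j\notin J$ we have $E|\Delta_j|\leq2$ and hence $E|\xi_j|\leq3$. Since $\pi$ is log-concave, (F1) gives $E\xi_j^2\leq C$, and so $E\Delta_j^2\leq C$.

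\vspace{0.2cm}
{\it Step 4: second moments.} A superscript $\circ$ will mean that the coordinates in $J$ are set to zero. Let $\Pi$ be an orthogonal projection of rank at most $r$, where $r$ is now arbitrary. Put $u=\Pi\xi^\circ$ and $M=E\|u\|^2$. Then $M=E(u^T\zeta^\circ)+E(u^T\Delta^\circ)$. Since $E\zeta^\circ\zeta^{\circ T}\preceq2I$, the first term is at most $\sqrt{2rM}$.

For the second term, use $\Delta_j^2=\min(|\Delta_j|,\Delta_j^2)\max(1,|\Delta_j|)$ and the Cauchy-Schwarz inequality:
$$E(u^T\Delta^\circ)\leq\Big(\sum_{j\notin J}e_j\Big)^{1/2}\Big(\sum_{j\notin J}E\{u_j^2\max(1,|\Delta_j|)\}\Big)^{1/2}.$$
Each $u_j$ is linear in $\xi$, so it is log-concave. Therefore $E\{u_j^2\max(1,|\Delta_j|)\}\leq C(Eu_j^4)^{1/2}\leq CEu_j^2$, and the display is at most $C\sqrt{dM}$. We conclude that
\begin{equation}
E\|\Pi\xi^\circ\|^2\leq C(r+d). \label{kyfan}
\end{equation}

{\it Step 5: choice of the subset.} Apply (F6) to $B=(K+\tau I)^{-1/2}A$, which has $\|B\|_F^2\leq D(\tau)$. It gives $AWA^T\succeq(K-\tau I)/2$. Let $T$ be the union of $J$ and the support of $W$. By Step 2, $|T|\leq CN(\tau)$.

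A vector $v$ orthogonal to the columns in $T$ has $v^TAWA^Tv=0$, and hence $v^TKv\leq\tau\|v\|^2$. So $A'=(I-P_T)A$ has $\|A'\|^2\leq\tau$. Its columns in $J$ vanish, so $(I-P_T)\mu$ equals $A'\xi^\circ$ plus a constant. If $Q$ is an orthogonal projection of rank at most $r$ and $\Pi$ projects onto the row space of $QA'$, then $E\|QA'\xi^\circ\|^2\leq\tau E\|\Pi\xi^\circ\|^2$. The lemma follows from (\ref{kyfan}) and $d\leq CN(1)$. \hfill$\Box$

\pf{Proof of Theorem 1} We first find $T_0$ with $|T_0|\leq Ch/\epsilon^4$ such that $z=(I-P_{T_0})(\mu-E\mu)$ satisfies
\begin{equation}
E\|Q_Sz\|^2\leq C\epsilon^2L\quad\mbox{for every admissible family.} \label{small}
\end{equation}
By (F1) and the form of the likelihood, $\mu-E\mu$ is $1$-subgaussian. If $L\geq h/\epsilon^2$, then (\ref{select}) shows that $T_0=\emptyset$ will do.

Otherwise take $T_0$ from Lemma 5 with $\tau=\epsilon^4L/h\leq1$. Lemma 4 gives $N(\tau)\leq1+r_0+4L/\tau\leq Ch/\epsilon^4$, and likewise $N(1)\leq Ch/\epsilon^2$. Put $r=\lceil\max\{r_0,N(1)\}\rceil$. The first $r$ principal components of $z$ have total variance at most $C\tau r\leq C\epsilon^2L$. The covariance of the remainder thus has norm at most $C\tau$. Its trace is at most $4L$, by Lemma 4 and the fact that compression does not increase eigenvalues. By Lemma 2 the remainder contributes at most $C\sqrt{h\tau L}=C\epsilon^2L$. This proves (\ref{small}).

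Now apply Lemma 3 with $B=I-P_{T_0}$. In its notation $L(T_0\cup s)\leq\|u-\Pi_su\|^2+E\|z\|^2$ for every fixed $s$. Hence
$$\sum_s\Pr(S=s)\left\{\frac{L(T_0\cup s)}{L}+\frac{\epsilon|s|}{k}\right\}\leq1+C\epsilon.$$
Some $s$ therefore has both $L(T_0\cup s)\leq(1+C\epsilon)L$ and $|s|\leq Ck/\epsilon$. Take $T=T_0\cup s$. \hfill$\Box$

\subsection*{General log-concave priors}

\pf{Proof of Theorem 2} We first obtain a loss of at most $CL$. Write $\mu=B\eta+z$, where $\eta$ consists of the constant 1 and the first $r_0$ standardized principal components, omitting any with variance zero. Then $E\eta\eta^T=I$, and $E\|z\|^2\leq4L$ by Lemma 4. The vector $g=B\eta-P_S\mu$ has $E\|g\|^2\leq CL$.

Take $N=\lceil Ch\rceil$ independent copies of $(\eta,S,g)$. By (F1), (F7) and Markov's inequality, some realization satisfies
$$\sum_i\eta_i\eta_i^T\succeq(N/2)I,\qquad\sum_i|S_i|\leq4Nk,\qquad\sum_i\|g_i\|^2\leq CNL.$$
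Let $T_0=\bigcup_iS_i$. Since $(I-P_{T_0})B\eta_i=(I-P_{T_0})g_i$, we get $\|(I-P_{T_0})B\|_F^2\leq CL$. Thus $|T_0|\leq Ckh$ and $L(T_0)\leq CL$.

Next let $T\supseteq T_0$ minimize $L(T)+\theta|T|$, where $\theta=\epsilon^5L/(kh)$. Then $|T|\leq Ckh/\epsilon^5$ and $L(T)\leq CL$. Put $\tilde\mu=(I-P_T)\mu$ and $Q_s=P_{T\cup s}-P_T$. Minimality and Pythagoras' theorem give
$$E\|Q_s\tilde\mu\|^2\leq\theta|s|\quad\mbox{for each fixed }s,\qquad L(T)\leq L+E\|Q_S\tilde\mu\|^2.$$
Decompose $\tilde\mu=\tilde B\tilde\eta+\tilde z$ as before, using $r=\lceil h/\epsilon^2\rceil$ principal components. We bound $E\|Q_S\tilde\mu\|^2$ in three parts.

The covariance of $\tilde z$ has trace at most $CL$ and norm at most $CL/r$, so $E\|Q_S\tilde z\|^2\leq C\epsilon L$ by Lemma 2. Since $E\tilde z\tilde\eta^T=0$, we have $\|Q_s\tilde B\|_F^2\leq\theta|s|$, and therefore
$$E\{\|Q_S\tilde B\tilde\eta\|^2;\ |S|\leq k/\epsilon^2\}\leq\theta k(r+1)/\epsilon^2\leq C\epsilon L.$$
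Finally, the event $|S|>k/\epsilon^2$ has probability at most $\epsilon^2$. It contributes at most $\epsilon(E\|\tilde\mu\|^4)^{1/2}\leq C\epsilon L$, by (F1) and Minkowski's inequality. Together these give $L(T)\leq(1+C\epsilon)L$. \hfill$\Box$

\subsection*{The quadratic example}

We return to the notation of Section 5.2.

\pf{Proof of Lemma 1} Choosing bases identifies the labels of a line with $U^N$, where $N=(sw)^{m-1}$, and the value map with $\Gamma_x$ applied to each component. Say that an element of a set $W$ is {\it confused} at $x\in\F_q$ if another element of $W$ has the same image there. We claim that a nonempty $W\subseteq U^N$ with $|W|\leq2^s$ has an element confused at no more than $4as\log_2|W|\leq q/2$ points.

This is clear when $|W|=1$. Otherwise pick a component that is not constant on $W$, and let $W_1\subseteq U$ be the set of its entries. By (\ref{guv}), the number of pairs $(f,x)$ with $f$ confused in $W_1$ at $x$ is at most
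$$2\sum_x\{|W_1|-|\Gamma_x(W_1)|\}\leq2as|W_1|.$$
At most one entry occurs in more than half of $W$. So some entry $f$ occurs in at most half of $W$ and is confused in $W_1$ at no more than $4as$ points. Induction, applied to the elements of $W$ having this entry, proves the claim.

By repeated removal, we can order the labels that $T$ contains on each line so that every label differs in value from all later ones for at least half of the points of the line.

Consider a collection of parallel lines, and a real vector space $\mK$ of functions on their labels in $T$. Let $M_x$ record the marginals of all these lines at position $x$ along them. We show that
\begin{equation}
q^{-1}\sum_{x\in\F_q}\dim M_x\mK\geq\tfrac12\dim\mK. \label{half}
\end{equation}
Concatenate the orders on the lines, and choose a basis of $\mK$ whose first nonzero entries occur at distinct labels. For a given $x$, retain the basis vectors whose first label differs in value at $x$ from all later labels on its line. Any nontrivial combination of the retained vectors has its first nonzero entry at one of these labels, and that entry appears without cancellation in its marginal. The retained vectors thus have independent images under $M_x$. Each basis vector is retained for at least half of the $x$, which proves (\ref{half}).

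For $0\leq i\leq m$, let $\mK(x_1,\dots,x_i)$ be the image of $\mK_T$ under the map recording the common marginals at all points whose first $i$ coordinates are $x_1,\dots,x_i$. For $i=0$ this map is injective, because by (\ref{half}) a nonzero function on a line has a nonzero marginal.

For $i<m$, restrict $\mK_T$ to the lines in direction $i+1$ that lie in this slice. The space $\mK(x_1,\dots,x_i)$ is a linear image of the restriction, and $\mK(x_1,\dots,x_i,x)$ is the image of the restriction under $M_x$. Applying (\ref{half}) for $i=0,\dots,m-1$ gives
$$q^{-m}\sum_{x_1,\dots,x_m}\dim\mK(x_1,\dots,x_m)\geq2^{-m}\dim\mK_T.$$
The dimension at a point is at most the number of labels of $T$ on any line through it. Averaging over points and directions bounds the left side by $|T|/k$. \hfill$\Box$

\pf{Proof of Theorem 5} The maps $\Gamma_x$ are jointly injective, since their first components evaluate a polynomial of degree less than $q$. Hence the values of $F\in U^{\otimes m}$ at the grid points determine $F$. By linearity we can choose $(aw)^m$ binary coordinates of these values which run through all binary strings as $F$ varies. For each chosen coordinate $\chi$, the sign $(-1)^{\chi(F)}$ is a real linear function of $b_F$, because it can be read from the marginal at one point.

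Divide these signs into $n_0=\lfloor(aw)^m/t\rfloor$ groups of size $t$, and combine each group with weights $2^{-1},\dots,2^{-t}$. This defines an $n_0\times p$ matrix $B$ such that $Bb_F$ ranges over all of $G^{n_0}$, where $G$ is the set of odd multiples of $2^{-t}$ in $(-1,1)$. Choose $t=t(\alpha)$ so that rounding a standard normal variable to $tG$ has mean squared error at most $\alpha/2$. For $M>0$ set
$$X=\begin{pmatrix}B\\ MH\end{pmatrix},\qquad y=0.$$

Take a centred normal prior on the span of the $b_F$ for which $B\beta\sim N(0,I_{n_0})$. Under the posterior, $\mu=(v,0)$ with $v\sim N(0,I_{n_0}/2)$, whatever the value of $M$. Approximating each draw by a suitable vector $(t/\sqrt2)b_F$ gives relative loss at most $\alpha/2$ with $k$ covariates.

Now let $|T|\leq\alpha kn_0/2^{m+1}$. This is at most $mq^{2m-1}\leq2^s$, so Lemma 1 gives $\dim\mK_T\leq\alpha n_0/2$. As $M\to\infty$,
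$$\|\mu-P_T\mu\|^2=\min_{{\rm supp}(b)\subseteq T}\{\|v-Bb\|^2+M^2\|Hb\|^2\}$$
increases to the squared distance from $v$ to $B\mK_T$, because the component of a minimizer orthogonal to $\mK_T$ is $O(1/M)$. By monotone convergence the relative loss of $T$ has a limit of at least $1-\alpha/2$. There are finitely many $T$, so one finite $M$ makes all these relative losses greater than $1-\alpha$.

The losses of fixed subsets, and the loss from choosing the best subset of size $k$ for each draw, are continuous in the prior covariance. Adding a small multiple of the identity therefore makes the prior nonsingular and preserves both conclusions.

Finally, for fixed $m$ and $\alpha$, as $q\to\infty$ we have
$$k\asymp q^{m-1},\qquad w\asymp\log k,\qquad n_0\asymp(q/w)^m,\qquad\log p\asymp qw^{2m-3}.$$
Thus $kn_0\asymp k^2\log p/(\log k)^{3m-3}$, and $\log p$ is as stated. \hfill$\Box$

\section*{References}

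\bib Altschuler, J., Bhaskara, A., Fu, G., Mirrokni, V., Rostamizadeh, A. and Zadimoghaddam, M. (2016). Greedy column subset selection: new bounds and distributed algorithms. {\it Proceedings of ICML}.

\bib Arora, S., Babai, L., Stern, J. and Sweedyk, Z. (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. {\it J. Comput. System Sci.}, 54, 317--331.

\bib Barvinok, A. and Hartigan, J.A. (2010). Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. {\it Adv. Appl. Math.}, 45, 252--289.

\bib Bizeul, P. (2025). The slicing problem via small ball estimates. arXiv:2501.06854.

\bib Bobkov, S.G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. {\it Ann. Probab.}, 27, 1903--1921.

\bib Boutsidis, C., Drineas, P. and Magdon-Ismail, M. (2014). Near-optimal column-based matrix reconstruction. {\it SIAM J. Comput.}, 43, 687--717.

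\bib Brazitikos, S., Giannopoulos, A., Valettas, P. and Vritsiou, B.-H. (2014). {\it Geometry of Isotropic Convex Bodies}. American Mathematical Society.

\bib Cohen, A. and d'Ales, J.-P. (1997). Nonlinear approximation of random functions. {\it SIAM J. Appl. Math.}, 57, 518--540.

\bib Cohen, M.B., Musco, C. and Musco, C. (2017). Input sparsity time low-rank approximation via ridge leverage score sampling. {\it Proceedings of SODA}.

\bib Cohen, M.B., Nelson, J. and Woodruff, D.P. (2016). Optimal approximate matrix product in terms of stable rank. {\it Proceedings of ICALP}. Full version arXiv:1507.02268.

\bib Dinur, I., Kindler, G., Raz, R. and Safra, S. (2003). Approximating CVP to within almost-polynomial factors is NP-hard. {\it Combinatorica}, 23, 205--243.

\bib Dupuis, J.A. and Robert, C.P. (2003). Variable selection in qualitative models via an entropic explanatory power. {\it J. Statist. Plan. Inf.}, 111, 77--94.

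\bib Goutis, C. and Robert, C.P. (1998). Model choice in generalised linear models: a Bayesian approach via Kullback-Leibler projections. {\it Biometrika}, 85, 29--37.

\bib Guan, Q. (2024). A note on Bourgain's slicing problem. arXiv:2412.09075.

\bib Guruswami, V., Umans, C. and Vadhan, S. (2009). Unbalanced expanders and randomness extractors from Parvaresh-Vardy codes. {\it J. ACM}, 56, Article 20.

\bib Hahn, P.R. and Carvalho, C.M. (2015). Decoupling shrinkage and selection in Bayesian linear models: a posterior summary perspective. {\it J. Amer. Statist. Assoc.}, 110, 435--448.

\bib Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. {\it Geom. Funct. Anal.}, 35.

\bib Litvak, A.E. and Tikhomirov, K. (2018). Order statistics of vectors with dependent coordinates, and the Karhunen-Lo\`eve basis. {\it Ann. Appl. Probab.}, 28, 2083--2104.

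\bib Marcus, A.W., Spielman, D.A. and Srivastava, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison-Singer problem. {\it Ann. Math.}, 182, 327--350.

\bib Nott, D.J. and Leng, C. (2009). Bayesian projection approaches to variable selection and exploring model uncertainty. arXiv:0901.4605.

\bib Oliveira, R.I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. {\it Probab. Theory Related Fields}, 166, 1175--1194.

\bib Park, T. and Casella, G. (2008). The Bayesian lasso. {\it J. Amer. Statist. Assoc.}, 103, 681--686.

\bib Piironen, J., Paasiniemi, M. and Vehtari, A. (2020). Projective inference in high-dimensional problems: prediction and feature selection. {\it Electron. J. Statist.}, 14, 2155--2197.

\bib Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. {\it Int. Math. Res. Not.}, 2015, 9594--9617.

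\bib Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. {\it IEEE Trans. Inform. Theory}, 66, 302--323.

\bib Saumard, A. and Wellner, J.A. (2014). Log-concavity and strong log-concavity: a review. {\it Statistics Surveys}, 8, 45--114.

\bib Sipser, M. and Spielman, D.A. (1996). Expander codes. {\it IEEE Trans. Inform. Theory}, 42, 1710--1722.

\bib Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. {\it Geom. Funct. Anal.}, 6, 587--600.

\bib Woody, S., Carvalho, C.M. and Murray, J.S. (2021). Model interpretation through lower-dimensional posterior summarization. {\it J. Comput. Graph. Statist.}, 30, 144--161.

\bib Zou, H., Hastie, T. and Tibshirani, R. (2007). On the ``degrees of freedom'' of the lasso. {\it Ann. Statist.}, 35, 2173--2192.

\end{document}
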